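\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lip}{lip}

\begin{document}

\title{Distance to ill--conditioning in convex multiobjective optimization under general perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Bianchi, Miglierina, Molho and Pini introduced a condition number $c^*(f)$ for problems with $m$ convex $C^{1,1}$ objectives, and gave an Eckart--Young theorem for perturbations that add the same function to every objective. We allow each objective to be perturbed independently. The distance to ill--conditioning is bounded from below by an explicit second order quantity, and equals it whenever the objectives are $C^2$ outside a closed null set. The lower bound $1/c^*(f)$ remains valid for two $C^{1,1}$ objectives and for three $C^2$ objectives. It fails for three $C^{1,1}$ objectives and for four $C^\infty$ objectives. For any number of $C^2$ objectives with $L$--Lipschitz gradients we obtain the bound $1/(Lc^*(f)^2)$. This bound is sharp from four objectives on, and it holds even if the perturbed problem is not convex.
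\end{abstract}

\begin{quote}
\small\textbf{Key words.} Condition number; distance to ill--conditioning; Eckart--Young theorem; multiobjective optimization.

\textbf{Mathematics subject classification.} 49K40, 90C29, 90C31
\end{quote}

\section{Introduction}

Two quantitative questions can be asked about the stability of an optimization problem: how fast its solutions move when the data change, and how much the data can change before this speed becomes infinite. The first leads to a condition number, the second to a distance to ill--conditioning. For linear equations the Eckart--Young theorem says that the two quantities are reciprocal.

This principle was carried over to linear programming by Renegar \cite{Ren}, and to metrically regular maps by Dontchev, Lewis and Rockafellar \cite{DLR}; see \cite{DER,GK} for later radius theorems. Zolezzi proved distance theorems for scalar problems under tilt perturbations \cite{Z03}, and then for convex programs \cite{Z15,Z16}. Scalar condition numbers for nonlinear perturbations are studied in \cite{BKP}.

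In multiobjective optimization, Lipschitz stability under strong convexity follows from \cite{LKLY}, and derivatives of efficient solution maps are computed in \cite{BC}. The only distance theorems for this setting that we know of are those of Bianchi, Miglierina, Molho and Pini \cite{BMMP}. Their condition number $c^*(f)$ is the Lipschitz modulus of the weakly efficient set when all objectives receive the same tilt. Their main result says that $c^*(g)$ is finite if $g$ is convex, its gradients are close to those of $f$, and its pseudodistance from $f$ is less than $1/c^*(f)$. It requires all the components of $g-f$ to be \emph{equal}, and general perturbations are left there as an open problem. Such perturbations do not act on the convex hull of the gradients by adding a single--valued map, so the radius theorem for that map does not cover them.

The present paper addresses this problem. We introduce the number
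\[
\rho(f)=\min_{x,\lambda,v}\ \max_{i:\,\lambda_i>0}\|\nabla^2f_i(x)v\|,
\]
where $x$ is a weakly efficient point, $\lambda$ is a multiplier at $x$, and $v$ is a unit vector with $\ip{\nabla f_i(x)}{v}\ge0$ for all $i$. For $C^{1,1}$ data, generalized Hessians are used. Our main result, Theorem \ref{main}, shows that the distance to ill--conditioning under arbitrary perturbations preserving convexity is at least $\rho(f)$. It is exactly $\rho(f)$ if $f$ is $C^2$ outside a closed null set, and thus for all $C^2$ and all semialgebraic $C^{1,1}$ problems.

A comparison of $\rho(f)$ with $c^*(f)$ then determines how far the theorem of \cite{BMMP} extends. If the gradients are $L$--Lipschitz, we obtain the following lower bounds for the distance. Each is sharp in every dimension $n\ge2$.
\[
\begin{array}{c|ccc}
 & m\le2 & m=3 & m\ge4\\ \hline
f\in C^{1,1} & 1/c^*(f) & 0 & 0\\
f\in C^{2} & 1/c^*(f) & 1/c^*(f) & 1/(Lc^*(f)^2)
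\end{array}
\]
For an individual problem, even with two objectives, $\rho(f)$ may exceed $1/c^*(f)$ by an arbitrarily large factor. In such cases our theorem gives a larger radius also for the perturbations allowed in \cite{BMMP}.

The other hypotheses of \cite{BMMP} are relaxed as well. The gradients need to be close only on the solution set of $f$, and the solutions of $g$ are shown, rather than assumed, to be interior. Within a smaller radius, convexity of $g$ can be dropped. We also note that the closeness threshold in the arXiv version of \cite{BMMP} needs a correction, which we supply.

Section 2 fixes the notation and recalls the known theorem. Section 3 relates condition numbers to second order data and contains the examples. The distance theorems are proved in Section 4, and Section 5 concludes.

\section{Notations and preliminaries}

We write $B(x,s)$ for a closed Euclidean ball in $\R^n$ and fix $B=B(0,r)$. The excess of a set $X$ over a set $Y$ is $e(X,Y)=\sup_{x\in X}d(x,Y)$, and $d_H$ is the Hausdorff distance. Matrices carry the operator norm. The norm of an $m$--tuple of vectors or matrices is the largest norm of its entries.

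Let $\Delta$ be the unit simplex of $\R^m$. For $\lambda\in\Delta$ we put $\supp\lambda=\{i:\lambda_i>0\}$, and for any $m$--tuple $a$ we put $a_\lambda=\sum_i\lambda_ia_i$. We shall use the elementary inequality
\begin{equation}\label{psd}
\|Mv\|^2\le\|M\|\,\ip{Mv}{v}
\end{equation}
for symmetric positive semidefinite matrices $M$.

\subsection{Tilted multiobjective problems}

Let $\mathcal C^{1,1}(B)$ be the space of maps $f:B\to\R^m$ whose components have Lipschitz gradients on $B$. We write $\nabla f=(\nabla f_1,\dots,\nabla f_m)$ and $L_f=\max_i\lip(\nabla f_i;B)$. A point $x\in B$ is \emph{weakly efficient} if no $y\in B$ satisfies $f_i(y)<f_i(x)$ for all $i$. These points form a nonempty compact set $S_f$.

For $P=(p_1,\dots,p_m)\in(\R^n)^m$ set
\[
f_i^P=f_i-\ip{p_i}{\cdot},\qquad WE_f(P)=S_{f^P}.
\]
When $P=(p,\dots,p)$ we write $f^p$ and $WE_f(p)$. The first order data at $x$ are
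\begin{gather*}
H_f(x)=\{\nabla f_\lambda(x):\lambda\in\Delta\},\qquad
\Lambda_f(x)=\{\lambda\in\Delta:\nabla f_\lambda(x)=0\},\\
V_f(x)=\{v:\|v\|=1,\ \ip{\nabla f_i(x)}{v}\ge0\text{ for all }i\}.
\end{gather*}
We call $x$ \emph{critical} if $\Lambda_f(x)\neq\emptyset$. Every point of $S_f\cap\inte B$ is critical.

Let $\K$ be the class of $f\in\mathcal C^{1,1}(B)$ with convex components, and let $\K_0=\{f\in\K:S_f\subset\inte B\}$. Three standard facts will be needed.

\begin{itemize}
\item[(F1)] If $f\in\K$, then $x\in S_f$ if and only if $x$ minimizes some $f_\lambda$ on $B$, that is, $\ip{\nabla f_\lambda(x)}{y-x}\ge0$ for all $y\in B$. This condition involves only $x$ and $\nabla f(x)$.
\item[(F2)] If $\nabla g^k\to\nabla g$ uniformly on $B$, then $e(S_{g^k},S_g)\to0$. Indeed, $g^k\to g$ uniformly up to additive constants, and strict domination is an open condition.
\item[(F3)] If $f\in\K$, then $S_f$ is connected. Indeed, it is the image of $\Delta$ under the upper semicontinuous map $\lambda\mapsto\operatorname{argmin}_Bf_\lambda$, whose values are nonempty, compact and convex.
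\end{itemize}

Finally, let $\E$ be the class of $f\in\mathcal C^{1,1}(B)$ such that, for all small $P$, the set $WE_f(P)$ lies in $\inte B$ and coincides with the set of critical points of $f^P$. By (F1) and (F2), $\K_0\subset\E$.

\subsection{Condition numbers and the known distance theorem}

The condition number of \cite{BMMP} and its analogue for independent tilts are
\begin{align*}
c^*(f)&=\limsup_{p,q\to0,\ p\ne q}\frac{d_H(WE_f(p),WE_f(q))}{\|p-q\|},\\
\hat c(f)&=\limsup_{P,Q\to0,\ P\ne Q}\frac{d_H(WE_f(P),WE_f(Q))}{\|P-Q\|}.
\end{align*}
Clearly $c^*(f)\le\hat c(f)$. The well--conditioned problems form the class $W_1^*=\{f\in\K_0:c^*(f)<\infty\}$. The pseudodistance of \cite{BMMP} is
\[
d^*(f,g)=\max_{\lambda\in\Delta}\lip(\nabla g_\lambda-\nabla f_\lambda;B)=\max_i\lip(\nabla g_i-\nabla f_i;B).
\]

Theorem 4.9 of \cite{BMMP} (we refer to the arXiv version) concerns $f\in W_1^*$ and $g=f+(h,\dots,h)$. It asserts that $g\in W_1^*$ if
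\[
\text{i) } g\in\K_0,\qquad \text{ii) } \max_B\|\nabla h\|<\delta_f,\qquad \text{iii) } d^*(f,g)<1/c^*(f).
\]
A condition like ii) is unavoidable, because $d^*$ ignores linear terms. In \cite{BMMP} the number $\delta_f$ is only required to satisfy $WE_f(p)\subset\inte B$ for $\|p\|<\delta_f$. This is not enough.

\begin{example}
Let $m=n=1$, $r=3$ and $f'(x)=\min\{x,1\}+(x-2)_+$. Then $c^*(f)=1$, and $\delta_f=2$ is admissible. The function $h(x)=-x$ satisfies i)--iii). However, $WE_g(0)=[1,2]$ and $WE_g(p)=\{1+p\}$ for small $p<0$, so $c^*(g)=\infty$.
\end{example}

We therefore read ii) with a sufficiently small threshold, depending on $f$ and on the margin in iii). Proposition \ref{fixed} shows that the statement is then correct.

\subsection{Generalized Hessians}

For $f\in\mathcal C^{1,1}(B)$ the map $\nabla f$ is differentiable almost everywhere, and its derivative $\nabla^2f$ is an $m$--tuple of symmetric matrices. We use a variant of the generalized Hessian of \cite{HSN} that treats the components jointly, ignores null sets, and is not convexified.

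For $x\in\inte B$, let $\A_f(x)$ be the set of tuples $A=(A_1,\dots,A_m)$ such that
\[
\{y\in B:\|y-x\|<\varepsilon,\ \|\nabla^2f(y)-A\|<\varepsilon\}
\]
has positive measure for every $\varepsilon>0$. The map $\A_f$ has closed graph over $\inte B$ and is bounded by $L_f$. The $A_i$ are positive semidefinite if $f\in\K$, and $\A_f(x)=\{\nabla^2f(x)\}$ if $f$ is $C^2$ near $x$.

\begin{lem}\label{hess}
Let $f,g\in\mathcal C^{1,1}(B)$ and $x\in\inte B$.
\begin{itemize}
\item[a)] $\A_f(x)\ne\emptyset$ and $d_H(\A_f(x),\A_g(x))\le d^*(f,g)$.
\item[b)] If $\ip{A_\lambda v}{v}>\beta$ for all $A\in\A_f(x)$, then
\[
\ip{\nabla f_{\nu}(y)-\nabla f_{\nu}(y-\tau u)}{u}\ge\beta\tau
\]
for all $(y,\nu,u,\tau)$ near $(x,\lambda,v,0)$ with $\tau\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
The tuples of norm at most $L_f$ whose distance from $\A_f(x)$ is at least $\varepsilon$ form a compact set. Each has a neighborhood that $\nabla^2f$ avoids almost everywhere near $x$. A finite covering gives $d(\nabla^2f(y),\A_f(x))<\varepsilon$ for almost all $y$ near $x$. The same holds for $g$. Since $\|\nabla^2f-\nabla^2g\|\le d^*(f,g)$ almost everywhere, a) follows.

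In case b), we get $\ip{\nabla^2f_\nu(y)u}{u}\ge\beta$ for almost all $y$ in a fixed neighborhood of $x$ and all $(\nu,u)$ near $(\lambda,v)$. Integrate along almost every line parallel to $u$, and use the continuity of $\nabla f$.
\end{proof}

To modify Hessians locally we use the classical logarithmic cutoff.

\begin{lem}\label{cut}
For every $\theta>0$ there is a $C^\infty$ function $\chi:\R^n\to[0,1]$, equal to $1$ near $0$ and supported in $\inte B(0,\theta)$, with the following property. If $\varphi$ is $C^2$ on $B(0,\theta)$, $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\|\nabla^2\varphi\|\le K$, then
\[
\|\nabla^2(\chi\varphi)-\chi\nabla^2\varphi\|\le2K\theta .
\]
\end{lem}

\begin{proof}
Fix a smooth $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi(x)=\zeta(N^{-1}\log(\|x\|/\theta))$ and $\chi(0)=1$. For large $N$,
\[
\|x\|\,\|\nabla\chi(x)\|+\|x\|^2\|\nabla^2\chi(x)\|\le\theta .
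\]
Apply the product rule, with $\|\nabla\varphi(x)\|\le K\|x\|$ and $|\varphi(x)|\le K\|x\|^2/2$.
\end{proof}

\section{Condition numbers: second order estimates}

In this section we introduce two second order quantities and compare them with the condition numbers.

\begin{defn}
For $f\in\E$ let
\[
T_f=\{(x,\lambda,v,A):x\in S_f,\ \lambda\in\Lambda_f(x),\ v\in V_f(x),\ A\in\A_f(x)\},
\]
and set
\[
\rho(f)=\min_{T_f}\ \max_{i\in\supp\lambda}\|A_iv\|,\qquad
\mu(f)=\min_{T_f}\ \ip{A_\lambda v}{v}.
\]
\end{defn}

The set $T_f$ is compact. To see that it is nonempty, let $y_k\notin S_f$ tend to a boundary point $x$ of $S_f$. The normalized least norm element of $H_f(y_k)$ belongs to $V_f(y_k)$, and any cluster point of these vectors belongs to $V_f(x)$. Both minima are therefore attained, by lower semicontinuity.

Both are attained with $\lambda$ a vertex of the polytope $\Lambda_f(x)$, because every multiplier is a convex combination of vertices whose supports are contained in its own. If $\lambda$ is a vertex, the gradients $\nabla f_i(x)$, $i\in\supp\lambda$, are affinely independent: an affine dependence $\xi\neq0$ would give $\lambda\pm\varepsilon\xi\in\Lambda_f(x)$.

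For $f\in\K_0$ we have $0\le\mu(f)\le\rho(f)$. By \eqref{psd}, $\mu(f)=0$ only if $\rho(f)=0$.

The first estimate uses the penalization argument familiar from metric regularity theory (see \cite{Iof}).

\begin{prop}\label{upper}
Let $f\in\E$, $\alpha>0$ and $\hat c(f)>1/\alpha$. Then there is $(x,\lambda,v,A)\in T_f$ with $|\supp\lambda|\le n$ and $\ip{A_\lambda v}{v}\le\alpha$. If $f$ is $C^2$ near $S_f$, one can also require $\|A_\lambda v\|\le\alpha$. In particular, $\hat c(f)\le1/\mu(f)$ for every $f\in\E$ with $\mu(f)>0$.
\end{prop}

\begin{proof}
There are $P^k,Q^k\to0$ and $x_k\in WE_f(P^k)$ such that
\[
\alpha\,d(x_k,WE_f(Q^k))>\|P^k-Q^k\|.
\]
Put $g^k=f^{Q^k}$ and $s_k(y)=d(0,H_{g^k}(y))$. Let $y_k$ minimize the continuous function $s_k+\alpha\|\cdot-x_k\|$ on $B$. Then
\[
s_k(y_k)+\alpha\|y_k-x_k\|\le s_k(x_k)\le\|P^k-Q^k\|.
\]
Hence $y_k\notin WE_f(Q^k)$, and so $s_k(y_k)>0$.

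Write the least norm element of $H_{g^k}(y_k)$ as $s_k(y_k)v_k=\nabla g^k_{\lambda^k}(y_k)$. Then $v_k\in V_{g^k}(y_k)$. This element lies in a face of dimension at most $n-1$, so by Carath\'eodory's theorem we can take $|\supp\lambda^k|\le n$. Along a subsequence, $(y_k,\lambda^k,v_k)\to(x,\lambda,v)$. By (F2), $x\in S_f$. Moreover $\lambda\in\Lambda_f(x)$, $v\in V_f(x)$ and $|\supp\lambda|\le n$.

Fix a large $k$, so that $y_k\in\inte B$. By minimality,
\[
\|\nabla g^k_{\lambda^k}(y)\|\ge s_k(y)\ge\|\nabla g^k_{\lambda^k}(y_k)\|-\alpha\|y-y_k\|.
\]
Expanding the norm at the nonzero vector $s_k(y_k)v_k$ gives
\begin{equation}\label{slope}
\ip{\nabla f_{\lambda^k}(y_k)-\nabla f_{\lambda^k}(y)}{v_k}\le\alpha\|y-y_k\|+o(\|y-y_k\|).
\end{equation}
If $\min_{A\in\A_f(x)}\ip{A_\lambda v}{v}>\alpha$, the choice $y=y_k-\tau v_k$ contradicts Lemma \ref{hess} b). In the $C^2$ case, \eqref{slope} gives $\|\nabla^2f_{\lambda^k}(y_k)v_k\|\le\alpha$, and we pass to the limit.
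\end{proof}

In the opposite direction, $c^*(f)$ controls only certain extreme multipliers. Extreme multipliers selected by a linear program play a similar role in the analysis of tilt stability by Gfrerer and Mordukhovich \cite{GM}.

\begin{lem}\label{vertex}
Let $f\in W_1^*$ and $c>c^*(f)$. The following holds for all sufficiently small $p$. If $\nabla f$ is differentiable at $y\in WE_f(p)$ and $v\in V_{f^p}(y)$, then every vertex of the polytope
\[
D=\{\nabla^2f_\lambda(y)v:\lambda\in\Lambda_{f^p}(y)\}
\]
has norm at least $1/c$.
\end{lem}

\begin{proof}
Take $p$ in an open ball about $0$ on which $WE_f$ is $c$--Lipschitz and has values in $\inte B$. On this ball $WE_f=H_f^{-1}$. Put $A=\nabla^2f(y)$. Let $z=A_\lambda v$, with $\lambda\in\Lambda_{f^p}(y)$, be a vertex of $D$. Choose $u$ such that $\ip{z'-z}{u}>0$ for all $z'\in D\setminus\{z\}$.

Fix $s>0$. For small $\tau>0$ we have $y+\tau u\in WE_f(p_\tau)$, where $p_\tau=\nabla f_\lambda(y+\tau u)$. The Lipschitz property, applied to $p_\tau$ and $p_\tau-\tau sv$, gives $\nu^\tau\in\Delta$ and $w_\tau$ with $\|w_\tau\|\le c$ and
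\[
\nabla f_{\nu^\tau}(y+\tau u+\tau sw_\tau)=\nabla f_\lambda(y+\tau u)-\tau sv .
\]
Along a sequence $\tau\to0$ we have $w_\tau\to w$ and $\nu^\tau\to\nu\in\Lambda_{f^p}(y)$. Take the scalar product of the last equation with $v$ and expand both sides at $y$. Since
\[
\ip{\nabla f_{\nu^\tau}(y)}{v}\ge\ip pv=\ip{\nabla f_\lambda(y)}{v},
\]
division by $\tau$ yields $\ip{A_\nu v}{u+sw}\le\ip zu-s$ in the limit. Thus $z_s=A_\nu v\in D$ satisfies
\[
\ip{z_s-z}{u}+s\le cs\|z_s\|.
\]
The first term is nonnegative, so $\|z_s\|\ge1/c$. As $s\to0$ that term tends to $0$, which forces $z_s\to z$.
\end{proof}

\begin{lem}\label{unique}
If $f\in W_1^*$, $(x,\lambda,v,A)\in T_f$ and $\Lambda_f(x)=\{\lambda\}$, then $\|A_\lambda v\|\ge1/c^*(f)$.
\end{lem}

\begin{proof}
Take points $y_k\to x$ of differentiability of $\nabla f$ with $\nabla^2f(y_k)\to A$. Let $p_k$ be the projection of $-v$ onto $H_f(y_k)$. The projection of $-v$ onto $H_f(x)$ is $0$, so $p_k\to0$. Moreover,
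\[
v_k=\frac{v+p_k}{\|v+p_k\|}\in V_{f^{p_k}}(y_k).
\]
For $c>c^*(f)$ and large $k$, Lemma \ref{vertex} gives $\lambda^k\in\Lambda_{f^{p_k}}(y_k)$ with $\|\nabla^2f_{\lambda^k}(y_k)v_k\|\ge1/c$. Uniqueness of the multiplier implies $\lambda^k\to\lambda$, and the claim follows.
\end{proof}

\begin{thm}\label{compare}
Let $f\in W_1^*$. Then $\rho(f)\ge1/c^*(f)$ in each of the following cases:
\begin{itemize}
\item[a)] $\Lambda_f(x)$ is a singleton for every $x\in S_f$ with $V_f(x)\ne\emptyset$;
\item[b)] $m\le2$;
\item[c)] $f$ is $C^2$ near $S_f$, and either $m=3$ or $n=1$.
\end{itemize}
For arbitrary $m$ and $n$, if $f$ is $C^2$ near $S_f$, then
\begin{equation}\label{square}
\rho(f)\ge\mu(f)\ge\frac1{L_f\,c^*(f)^2}.
\end{equation}
\end{thm}

\begin{proof}
Fix $c>c^*(f)$. Let $(x,\lambda,v,A)\in T_f$ attain $\rho(f)$, with $\lambda$ a vertex of $\Lambda_f(x)$. Since $\rho(f)\ge\|A_\lambda v\|$, in cases a)--c) it suffices to prove $\|A_\lambda v\|\ge1/c$.

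Case a) follows from Lemma \ref{unique}. So does case b), unless $m=2$ and $\nabla f_1(x)=\nabla f_2(x)=0$. In that situation we may assume $\lambda=(1,0)$. Take $y_k$ as in the last proof and $p_k=\nabla f_1(y_k)\to0$. One of $\pm v$ belongs to $V_{f^{p_k}}(y_k)$. The set $\Lambda_{f^{p_k}}(y_k)$ has dimension at most one and has $\lambda$ as a vertex, so the image of $\lambda$ is a vertex of the corresponding polytope $D$. Lemma \ref{vertex} gives $\|\nabla^2f_1(y_k)v\|\ge1/c$, and we let $k\to\infty$.

In case c) we apply Lemma \ref{vertex} with $y=x$ and $p=0$. If $n=1$, then $D$ is a segment in the half--line $\R_+v$, so all its points have norm at least $1/c$. Let $m=3$. If $\dim\Lambda_f(x)\le1$, then $A_\lambda v$ is a vertex of $D$ and we are done.

Otherwise all three gradients vanish at $x$, so $\Lambda_f(x)=\Delta$ and $V_f(x)$ is the unit sphere. Let $\alpha$ be the least of all eigenvalues of $A_1,A_2,A_3$, and let $u$ be a corresponding unit eigenvector. Each $A_\nu-\alpha I$ is positive semidefinite. Hence $\ip{A_\nu u}{u}\ge\alpha$, with equality only if $A_\nu u=\alpha u$. Therefore $\alpha u$ is a vertex of $\{A_\nu u:\nu\in\Delta\}$, and $\|A_\lambda v\|\ge\alpha\ge1/c$.

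To prove \eqref{square}, take any $(x,\lambda,v,A)\in T_f$. By \eqref{psd} and Lemma \ref{vertex}, every vertex $z$ of $D$ satisfies $L_f\ip zv\ge\|z\|^2\ge1/c^2$. By linearity, $L_f\ip zv\ge1/c^2$ for all $z\in D$, in particular for $z=A_\lambda v$.
\end{proof}

Without any restriction on $f$, the number $\rho(f)$ is controlled by the condition numbers of nearby tilted problems. We set $1/0=\infty$ and $1/\infty=0$.

\begin{prop}\label{tilt}
Let $f\in\K_0$. There are arbitrarily small $P$ with $c^*(f^P)\ge1/\rho(f)$. Consequently $\rho(f)\ge1/\hat c(f)$, and $\rho(f)>0$ if and only if $\hat c(f)<\infty$.
\end{prop}

\begin{proof}
Let $(x,\lambda,v,A)$ attain $\rho(f)$, with $\lambda$ a vertex. Put $p_i=0$ for $i\in\supp\lambda$ and $p_i=-\varepsilon v$ otherwise. For small $\varepsilon>0$ we have $f^P\in\K_0$ and $(x,\lambda,v,A)\in T_{f^P}$.

For $i\notin\supp\lambda$ we have $\ip{\nabla f^P_i(x)}{v}>0$. Hence every multiplier of $f^P$ at $x$ is supported in $\supp\lambda$, and it equals $\lambda$ by affine independence. If $c^*(f^P)$ is finite, Lemma \ref{unique} gives $1/c^*(f^P)\le\|A_\lambda v\|\le\rho(f)$. This proves the first assertion. The others follow from $\limsup_{P\to0}c^*(f^P)\le\hat c(f)$ and Proposition \ref{upper}.
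\end{proof}

The next two examples show that the restrictions in Theorem \ref{compare} are needed.

\begin{example}[three $C^{1,1}$ objectives]\label{ex3}
Let $n=r=1$, $f_1(x)=x^2/2$ and $f_2(x)=x^2$. Let $f_3'$ be the odd function that, for each $a=4^{-k}$ with $k\ge1$, equals $2a$ on $[a,2a]$ and $3x-4a$ on $[2a,4a]$. It is nondecreasing and Lipschitz, and it lies between $x$ and $2x$. Thus $WE_f(p)$ is the segment joining $p/2$ and $p$ for small $p$, and $c^*(f)=1$.

Now let $g=(f_1,f_2,f_3-2ax)$, where $a=4^{-k}$ is as small as we wish. Then $d^*(f,g)=0$ and $WE_g(0)=[0,2a]$, while $WE_g(p)\subset[-1,a]$ for $p<0$. Hence $c^*(g)=\infty$.
\end{example}

\begin{example}[four $C^\infty$ objectives]\label{ex4}
Let $n=2$, with standard basis $e_1,e_2$. Fix $\ell>1$ and put
\[
w_\pm=\bigl(\ell^{-1},\pm\sqrt{1-\ell^{-2}}\bigr),\qquad M_\pm=\ell\,w_\pm w_\pm^T ,
\]
so that $M_\pm e_1=w_\pm$. For small $\varepsilon>0$, take $\chi$ from Lemma \ref{cut} with $\theta=\varepsilon^3$, and define
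\begin{gather*}
\phi_\pm(x)=\tfrac{\ell+\varepsilon}2\|x\|^2+\tfrac12\chi(x)\ip{(M_\pm-\ell I)x}{x},\qquad
\phi_0=\tfrac12(\phi_++\phi_-),\\
f_1=\phi_++\varepsilon^2x_2,\quad f_2=\phi_-+\varepsilon^2x_2,\quad f_3=\phi_0-\varepsilon x_2,\quad f_4=\tfrac12(f_1+f_2).
\end{gather*}
With constants depending only on $\ell$,
\[
\nabla^2\phi_\pm=\chi M_\pm+(1-\chi)\ell I+\varepsilon I+O(\varepsilon^3).
\]
So the $f_i$ are strongly convex and $L_f\le\ell+O(\varepsilon)$. Also $\ip{\nabla f_i(x)}{x}>0$ on $\partial B$, whence $f\in\K_0$. At $x=0$ there is a multiplier supported on $\{3,4\}$, and $e_1\in V_f(0)$. Since $\nabla^2\phi_0(0)e_1=(\ell^{-1}+\varepsilon)e_1$, we get $\rho(f)\le\ell^{-1}+\varepsilon$.

For $\tilde f=(f_1,f_2,f_3)$ we have $H_{\tilde f}=H_f$, so $c^*(f)=c^*(\tilde f)$. Consider $(x,\lambda,v,A)\in T_{\tilde f}$ with $|\supp\lambda|\le2$. If $\|x\|>\varepsilon^3$, then $\|A_\lambda v\|=\ell+\varepsilon$. Otherwise
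\[
\nabla f_i(x)=\varepsilon^2e_2+O(\varepsilon^3)\quad(i=1,2),\qquad \nabla f_3(x)=-\varepsilon e_2+O(\varepsilon^3).
\]
This forces $v=\pm e_1+O(\varepsilon)$ and $0<\lambda_3=O(\varepsilon)$. One of $\lambda_1,\lambda_2$ must then vanish, so $A_\lambda=\chi M_\pm+(1-\chi)\ell I+O(\varepsilon)$ for one choice of sign. Since
\[
\ip{(\chi M_\pm+(1-\chi)\ell I)e_1}{w_\pm}=1,
\]
we have $\|A_\lambda v\|\ge1-O(\varepsilon)$. Proposition \ref{upper}, applied to $\tilde f$, gives $c^*(f)\le1+O(\varepsilon)$. Therefore
\[
\rho(f)L_fc^*(f)^2\le1+O(\varepsilon),\qquad \rho(f)c^*(f)\le\ell^{-1}+O(\varepsilon).
\]
Thus \eqref{square} is sharp, and $\rho(f)c^*(f)$ can be arbitrarily small.

This product can also be arbitrarily large. Consider the two objectives $\bar f=(f_4,\frac\ell2\|x\|^2-\varepsilon x_2)$. Every multiplier at a point of $B(0,\varepsilon^3)$ has $\lambda_2>0$, and elsewhere both Hessians are at least $\ell I$. Hence $\rho(\bar f)\ge\ell$, and $\bar f\in W_1^*$. At $0$ the multiplier is unique and $\|A_\lambda e_1\|=\ell^{-1}+O(\varepsilon)$. By Lemma \ref{unique}, $c^*(\bar f)\ge\ell-O(\varepsilon)$.
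\end{example}

Both examples extend to larger $m$ by repeating an objective. They extend to larger $n$ by adding $\|z\|^2/2$, in new variables $z$, to all objectives; the solution map becomes $(p,q)\mapsto WE_f(p)\times\{q\}$.

\section{Distance to ill--conditioning: general perturbations}

We now let the objectives be perturbed independently. Condition ii) is replaced by a bound on
\[
\omega_f(g)=\max_{x\in S_f}\|\nabla g(x)-\nabla f(x)\|,
\]
which involves only the unperturbed solutions. Note that
\begin{equation}\label{omega}
\|\nabla g(x)-\nabla f(x)\|\le\omega_f(g)+d^*(f,g)\,d(x,S_f)\qquad(x\in B).
\end{equation}

\begin{defn}
The \emph{distance to ill--conditioning} of $f\in\K_0$ is
\[
R(f)=\lim_{\delta\downarrow0}\ \inf\{d^*(f,g):g\in\K\setminus W_1^*,\ \omega_f(g)<\delta\}.
\]
\end{defn}

Our first tool is a localized form of the fixed point argument of \cite{BMMP}. It rests on the following result.

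\begin{thm}[{\cite[Theorem 5]{Nad}, \cite[Lemma 1]{Lim}}]\label{lim}
Let $X$ be a complete metric space. Let $F_1,F_2:X\rightrightarrows X$ have nonempty closed bounded values and be $\theta$--Lipschitz for $d_H$, with $\theta<1$. Then their fixed point sets are nonempty, and the Hausdorff distance between these sets is at most $(1-\theta)^{-1}\sup_xd_H(F_1(x),F_2(x))$.
\end{thm}

\begin{prop}\label{fixed}
Let $Z$ be either $(\R^n)^m$ or its diagonal $\{(p,\dots,p)\}$. Let $f,g\in\K$, with $\nabla g-\nabla f$ taking values in $Z$, and put $t=d^*(f,g)$ and $\omega=\omega_f(g)$. Suppose that on $Z_\eta=\{P\in Z:\|P\|\le\eta\}$ the map $WE_f$ is $\kappa$--Lipschitz and has values in $\inte B$. Suppose also that $\kappa t<1$ and $\omega<(1-\kappa t)\eta$. Then $g\in W_1^*$ and
\[
c^*(g)\le\frac{\kappa}{1-\kappa t},\qquad e(S_g,S_f)\le\frac{\kappa\omega}{1-\kappa t}.
\]
\end{prop}

\begin{proof}
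Let $\Pi:Z\to Z_\eta$ project each entry onto $B(0,\eta)$; this map is nonexpansive. For $P\in Z$ with $\|P\|+\omega<(1-\kappa t)\eta$, put
\[
Q_P(x)=P-\nabla g(x)+\nabla f(x),\qquad F_P(x)=WE_f(\Pi Q_P(x)).
\]
Then $F_P:B\rightrightarrows B$ is a contraction with constant $\kappa t$. A fixed point $x$ satisfies $d(x,S_f)\le\kappa\|Q_P(x)\|$. Together with \eqref{omega}, this gives
\[
\|Q_P(x)\|\le\frac{\|P\|+\omega}{1-\kappa t}<\eta .
\]
By (F1), $x\in WE_g(P)$ if and only if $x\in WE_f(Q_P(x))$. Hence the fixed point set of $F_P$ equals both
\[
WE_g(P)\cap\{\|Q_P\|\le\eta\}\quad\text{and}\quad WE_g(P)\cap\{\|Q_P\|<\eta\}.
\]
It is nonempty, closed and open in $WE_g(P)$. By (F3) it is all of $WE_g(P)$. Taking $P=0$ gives $S_g\subset\inte B$ and the bound on the excess. The bound on $c^*(g)$ follows from Theorem \ref{lim}, since $d_H(F_P(x),F_{P'}(x))\le\kappa\|P-P'\|$.
\end{proof}

With $Z$ the diagonal and $\kappa$ slightly larger than $c^*(f)$, this is the theorem of \cite{BMMP} with a corrected threshold. We need two further lemmas.

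\begin{lem}\label{limit}
Let $f\in\K_0$, and let $g^k\in\E$ satisfy
\begin{equation}\label{seq}
d^*(f,g^k)\le t,\qquad\omega_f(g^k)\to0,\qquad e(S_{g^k},S_f)\to0 .
\end{equation}
Then there are $(x,\lambda,v,A)\in T_f$ and a tuple $M$ of symmetric matrices such that $\|M-A\|\le t$ and $\liminf_k\mu(g^k)=\ip{M_\lambda v}{v}$. If all $g^k$ belong to $\K$, the $M_i$ can be taken positive semidefinite.
\end{lem}

\begin{proof}
Let $(x_k,\lambda^k,v_k,M^k)\in T_{g^k}$ attain $\mu(g^k)$. By Lemma \ref{hess} a), there is $A^k\in\A_f(x_k)$ with $\|M^k-A^k\|\le t$. Pass to a subsequence that realizes the lower limit and along which all these objects converge. The limit $x$ lies in $S_f$, and $\nabla g^k(x_k)\to\nabla f(x)$ by \eqref{omega}. The limits therefore have the stated properties.
\end{proof}

The correction in the next lemma is a scaled reflection, a device known from symmetric backward error analysis (compare \cite{BDV}). What matters here is that it preserves semidefiniteness.

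\begin{lem}\label{matrix}
If $A$ is a symmetric positive semidefinite matrix and $\|v\|=1$, there is a symmetric positive semidefinite $M$ with $Mv=0$ and $\|A-M\|=\|Av\|$.
\end{lem}

\begin{proof}
Put $\alpha=\ip{Av}{v}\ge0$. If $Av=\alpha v$, take $M=A-\alpha vv^T$. Otherwise write $Av=\alpha v+\beta u$, with $u$ a unit vector orthogonal to $v$, and take
\[
M=A-\alpha(vv^T-uu^T)-\beta(uv^T+vu^T).
\]
Then $Mv=0$ and $\|A-M\|=\sqrt{\alpha^2+\beta^2}$. For $z\perp v$ we have $\ip{Mz}{z}=\ip{Az}{z}+\alpha\ip uz^2\ge0$.
\end{proof}

The following theorem is the main result of the paper.

\begin{thm}\label{main}
Let $f\in\K_0$.
\begin{itemize}
\item[a)] Let $0\le t<\rho(f)$. Then
\[
\gamma_t=\frac1{L_f+t}\,\min_{T_f}\sum_{i=1}^m\lambda_i\bigl(\|A_iv\|-t\bigr)_+^2>0 .
\]
For every $C>1/\gamma_t$ there is $\delta>0$ such that each $g\in\K$ with $d^*(f,g)\le t$ and $\omega_f(g)<\delta$ belongs to $W_1^*$ and satisfies $c^*(g)\le\hat c(g)\le C$.
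\item[b)] Suppose that $f$ is $C^2$ outside a closed null set, or that $\rho(f)=0$. Then for every $\varepsilon>0$ there is $g\in\K_0$ with
\[
d^*(f,g)\le\rho(f)+\varepsilon,\qquad\max_B\|\nabla g-\nabla f\|\le\varepsilon,\qquad c^*(g)=\infty .
\]
\end{itemize}
Hence $R(f)\ge\rho(f)$, with equality under the assumptions of \textup{b)}.
\end{thm}

\begin{proof}
Part a) is proved in Steps 1--3, and part b) in Step 4.

\emph{Step 1. If $g^k\in\K_0$ satisfies \eqref{seq}, then $\liminf_k\mu(g^k)\ge\gamma_t>0$.}
The sum defining $\gamma_t$ is continuous on the compact set $T_f$, and it is positive there because $t<\rho(f)$. So $\gamma_t>0$. For the tuples $A$ and $M$ of Lemma \ref{limit}, inequality \eqref{psd} gives
\[
\ip{M_iv}{v}\ge\frac{\|M_iv\|^2}{L_f+t}\ge\frac{(\|A_iv\|-t)_+^2}{L_f+t}.
\]
Multiply by $\lambda_i$ and sum over $i$.

\emph{Step 2. If $g\in\K$, $d^*(f,g)\le t$ and $\omega_f(g)=0$, then $S_g=S_f$.}
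Choose $\kappa>1/\gamma_t$ and an integer $N>\kappa t$. Put
\[
f^{(j)}=f+\tfrac jN(g-f)\in\K,\qquad j=0,\dots,N.
\]
All these maps have the same gradients on $S_f$, so $S_f\subset S_{f^{(j)}}$ by (F1).

Suppose that $S_{f^{(j)}}=S_f$ for some $j<N$. Step 1, applied to a constant sequence, gives $\mu(f^{(j)})\ge\gamma_t$. Hence $\hat c(f^{(j)})<\kappa$ by Proposition \ref{upper}. Since $\kappa\,d^*(f^{(j)},f^{(j+1)})\le\kappa t/N<1$, Proposition \ref{fixed} applies to this pair, with $Z=(\R^n)^m$, $\omega=0$ and $\eta$ small. It gives $S_{f^{(j+1)}}\subset S_f$. The claim follows by induction.

\emph{Step 3. Proof of \textup{a)}.}
If no $\delta$ works, there are $g^k\in\K$ that violate the conclusion and satisfy $d^*(f,g^k)\le t$ and $\omega_f(g^k)\to0$. We may assume $g^k(0)=0$. The gradients $\nabla g^k$ are uniformly Lipschitz, and uniformly bounded by \eqref{omega}. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1$ to some $g\in\K$ with $d^*(f,g)\le t$ and $\omega_f(g)=0$.

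By Step 2 and (F2), $e(S_{g^k},S_f)\to0$ along this subsequence. In particular $g^k\in\K_0$ for large $k$. Step 1 and Proposition \ref{upper} now give $\limsup_k\hat c(g^k)\le1/\gamma_t<C$, a contradiction.

\emph{Step 4. Proof of \textup{b)}.}
If $\rho(f)=0$, apply Proposition \ref{tilt}. Otherwise write $\rho=\rho(f)$ and let $(x,\lambda,v,A)\in T_f$ attain it. For $i\in\supp\lambda$, obtain $M_i$ from $A_i$ and $v$ by Lemma \ref{matrix}. For the other indices put $M_i=A_i$. Thus $\|M-A\|\le\rho$.

By the definition of $\A_f(x)$ and the assumption on $f$, there is a ball $B(y,\theta)\subset\inte B$ near which $f$ is $C^2$, such that
\[
\|\nabla f(y)-\nabla f(x)\|<\varepsilon,\qquad\|\nabla^2f-A\|<\varepsilon\ \text{ on }B(y,\theta).
\]
We may assume $2(\rho+\varepsilon)\theta\le\varepsilon$. On this ball the functions
\[
\varphi_i(z)=f_i(y)+\ip{\nabla f_i(y)}{z-y}+\tfrac12\ip{M_i(z-y)}{z-y}-f_i(z)
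\]
satisfy $\|\nabla^2\varphi_i\|\le\rho+\varepsilon$.

Let $\chi$ be the cutoff of Lemma \ref{cut}, translated to $y$. Choose $\eta>0$ with $\chi=1$ on $B(y,2\eta)$, and put $\psi(z)=(\|z-y\|-\eta)_+^2$. The function $\psi$ is convex, its gradient is $2$--Lipschitz, and $\nabla^2\psi\succeq I$ outside $B(y,2\eta)$. Define
\[
g_i=f_i+\chi\varphi_i+\varepsilon\psi+\ip{\nabla f_i(x)-\nabla f_i(y)}{\cdot}.
\]
Almost everywhere,
\[
\nabla^2g_i=(1-\chi)\nabla^2f_i+\chi M_i+E_i+\varepsilon\nabla^2\psi ,
\]
where $\|E_i\|\le\varepsilon$ by Lemma \ref{cut}, and $E_i=0$ on $B(y,2\eta)$. Hence $g_i$ is convex. Since $\|\nabla^2(\chi\varphi_i)\|\le\rho+2\varepsilon$, we also have
\[
d^*(f,g)\le\rho+4\varepsilon,\qquad
\max_B\|\nabla g-\nabla f\|\le(\rho+2\varepsilon)\theta+4r\varepsilon+\varepsilon\le(2+4r)\varepsilon .
\]
By (F2), $g\in\K_0$ when $\varepsilon$ is small.

Now $\nabla g(y)=\nabla f(x)$, and $\nabla^2g=M$ near $y$. Thus $(y,\lambda,v,M)\in T_g$ and $\rho(g)=0$. Proposition \ref{tilt} gives arbitrarily small $P$ with $c^*(g^P)=\infty$. Tilting does not change $d^*$, and $\varepsilon$ was arbitrary, so b) follows.
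\end{proof}

By part b), the equality $R(f)=\rho(f)$ also holds if $\omega_f(g)$ is replaced by the maximum over the whole ball, as in condition ii).

\begin{cor}\label{cor}
Let $f\in W_1^*$.
\begin{itemize}
\item[a)] $R(f)\ge1/c^*(f)$ in cases \textup{a)--c)} of Theorem \ref{compare}. In particular this holds if $m\le2$, or if $m=3$ and $f$ is $C^2$ near $S_f$.
\item[b)] If $f$ is $C^2$ near $S_f$, then $R(f)\ge1/(L_fc^*(f)^2)$.
\item[c)] $R(f)\ge1/\hat c(f)$, and $R(f)>0$ if and only if $\hat c(f)<\infty$.
\end{itemize}
\end{cor}

\begin{proof}
Combine Theorem \ref{main} with Theorem \ref{compare} and Proposition \ref{tilt}.
\end{proof}

Equality holds in a) when every $f_i$ equals $\|x\|^2/2$. In Example \ref{ex3}, $c^*(f)=1$ and $R(f)=0$. In Example \ref{ex4}, $R(f)=\rho(f)$. Hence, for $m\ge4$ and $n\ge2$, the constant in b) is optimal, and no positive multiple of $1/c^*(f)$ is a lower bound. This justifies the table in the Introduction.

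We finally remove the convexity of $g$. The relevant radius is now $\mu(f)$. The result is a multiobjective counterpart of the radius theorem for the strong second order sufficient condition in \cite{DER}.

\begin{thm}\label{nonconvex}
Let $f\in\K_0$.
\begin{itemize}
\item[a)] Let $0\le t<\beta<\mu(f)$. There is $\delta>0$ such that every $g\in\mathcal C^{1,1}(B)$ with
\begin{equation}\label{near}
d^*(f,g)\le t,\qquad\max_B\|\nabla g-\nabla f\|<\delta
\end{equation}
belongs to $\E$ and satisfies $c^*(g)\le\hat c(g)\le1/(\beta-t)$.
\item[b)] If $t>\mu(f)$, then for every $\delta>0$ some $g$ satisfying \eqref{near} has an interior critical point that is not weakly efficient.
\end{itemize}
\end{thm}

\begin{proof}
a) For small $\delta$, (F2) shows that $S_g$ lies in $\inte B$, so its points are critical. We claim that, for small $\delta$, every critical point of $g$ lies in $S_g$.

Suppose not. Then there are $g^k$ with $d^*(f,g^k)\le t$ and $\nabla g^k\to\nabla f$ uniformly, together with $x_k,y_k\in B$ and $\lambda^k\in\Lambda_{g^k}(x_k)$, such that $g^k_i(y_k)<g^k_i(x_k)$ for all $i$. Put $v_k=(x_k-y_k)/\|x_k-y_k\|$ and assume $(x_k,y_k,\lambda^k,v_k)\to(x,y,\lambda,v)$. Then $\lambda\in\Lambda_f(x)$, $x\in S_f$, and $f_i(y)\le f_i(x)$ for all $i$. Moreover $v\in V_f(x)$: this follows from convexity if $y\ne x$, and from the mean value theorem if $y=x$. Since $\beta<\mu(f)$, Lemma \ref{hess} b) applies at $(x,\lambda,v)$.

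If $y\ne x$, both points minimize $f_\lambda$, which is therefore constant on $[x,y]$. This contradicts that lemma. If $y=x$, the lemma and $t<\beta$ show that $g^k_{\lambda^k}$ is convex on $[x_k,y_k]$ for large $k$. Its gradient vanishes at $x_k$, so $g^k_{\lambda^k}(y_k)\ge g^k_{\lambda^k}(x_k)$, again a contradiction. The claim is proved.

Small tilts of $g$ still satisfy \eqref{near}, so $g\in\E$. By Lemma \ref{limit} and (F2), after reducing $\delta$ we have $\mu(g)\ge\beta-t$ for all such $g$. Proposition \ref{upper} completes the proof of a).

b) Let $(x,\lambda,v,A)$ attain $\mu(f)$, with $\lambda$ a vertex, and put $J=\supp\lambda$. Fix $0<\varepsilon<\delta/3$. Choose a point $y\in\inte B$ of differentiability of $\nabla f$ with $\|\nabla f(y)-\nabla f(x)\|<\varepsilon$ and $\ip{\nabla^2f_\lambda(y)v}{v}<t$.

Put $a_i=\nabla f_i(x)$ for $i\in J$, and $a_i=\nabla f_i(x)+\varepsilon v$ otherwise. Thus $\ip{a_i}{v}=0$ for $i\in J$, and $\ip{a_i}{v}\ge\varepsilon$ otherwise. Let $q$ be the Huber function whose gradient at $z$ is the projection of $z-y$ onto $B(0,\varepsilon/t)$. Then
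\[
g_i=f_i-tq+\ip{a_i-\nabla f_i(y)}{\cdot}
\]
satisfies \eqref{near} and $\nabla g_i(y)=a_i$. In particular $y$ is critical for $g$.

The numbers $b_i=\frac12\ip{\nabla^2g_i(y)v}{v}$ satisfy $b_\lambda<0$. By affine independence, there is $w$ such that $\ip{a_i}{w}+b_i$ has the same value for all $i\in J$. Averaging with weights $\lambda_i$ shows that this value is $b_\lambda$. Hence $g_i(y-\tau v+\tau^2w)-g_i(y)$ equals $b_\lambda\tau^2+o(\tau^2)$ for $i\in J$, and is at most $-\varepsilon\tau+o(\tau)$ for $i\notin J$. For small $\tau>0$ all these differences are negative, so $y\notin S_g$.
\end{proof}

In view of \eqref{square}, if $f\in W_1^*$ is $C^2$ near $S_f$ and $t<1/(L_fc^*(f)^2)$, then \eqref{near} with $\delta$ small implies $c^*(g)<\infty$. Neither convexity of $g$ nor any relation between the components of $g-f$ is needed.

\section{Conclusions}

For perturbations that preserve convexity, the distance to ill--conditioning of a convex multiobjective problem is given by $\rho(f)$ whenever the data are $C^2$ outside a closed null set. The Eckart--Young bound of \cite{BMMP} extends to all such perturbations for two objectives, and for three $C^2$ objectives. It fails beyond these cases because an objective may be redundant, and so invisible to $c^*(f)$, until it is perturbed on its own.

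Two questions remain open. For arbitrary $C^{1,1}$ data we have proved that $R(f)\ge\rho(f)$ and that the two numbers vanish together, but not that they are equal. For nonconvex perturbations, $\mu(f)$ is the exact radius within which the first order conditions describe the solutions; we have not determined how much longer the condition number itself can remain finite.

\end{document}
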